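# Iteration bounds below $\varepsilon^{-2}$ for a proximal-perturbed ADMM with a definable convex block and a sufficiently smooth nonconvex block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following Li, Liu, Shao, Wu and Xu (2024), we study a proximal-perturbed alternating direction method of multipliers for a coercive problem with a convex block, a nonconvex block with Lipschitz gradient, linear constraints and a closed convex set constraint. We show that their convergence theorem fails as stated, and we recover it with a constant multiplier step and different parameter conditions. We then improve the usual $O(\varepsilon^{-2})$ iteration bound without a Kurdyka–Łojasiewicz or error bound assumption on the objective. Suppose that the convex function and the set are definable (for example, semialgebraic), the nonconvex function has Hölder smoothness $s\ge2$, and the coupling matrix has rank $r<s$. Then only $O(\varepsilon^{-1-r/s})$ iterates fail to be $\varepsilon$-stationary. If the proximal and coupling matrices have the same kernel, the bound becomes $O(\varepsilon^{-1-(r-1)/(s-1)})$, and the method attains this order in the worst case. For $s\le r$, the worst-case exponent is $2$. The constants depend on the dimensions and on the definable data.

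**Key words:** Nonconvex and nonsmooth optimization, Alternating direction method of multipliers, Proximal-perturbed Lagrangian function, Iteration complexity, Quantitative Sard theorem

**Mathematics Subject Classification (2020):** 65K05; 90C26; 90C60

## 1 Introduction

This paper concerns the structured problem

$$\min\ \theta_1(p)+\theta_2(q)\quad\text{s.t. } Ap+q=b,\quad p\in\mathcal P. \tag{1}$$

Here $\theta_1:\mathbb R^n\to\mathbb R$ is convex, $\theta_2:\mathbb R^m\to\mathbb R$ is smooth and may be nonconvex, $A\in\mathbb R^{m\times n}$ has rank $r\ge1$, $b\in\mathbb R^m$, and $\mathcal P$ is nonempty, closed and convex. Yin et al. [1] solved (1) by a partial Bregman alternating direction method of multipliers (ADMM). Li et al. [2] then proposed a proximal ADMM, called PPLF-PADMM, based on the proximal-perturbed Lagrangian function (PPLF) of Kim [3]. Their Theorem 3.1 assumes coercivity and a Lipschitz gradient. It asserts that the iterates are bounded, the increments vanish, and all accumulation points are stationary. It gives no rate. Moreover, its multiplier steps are summable, and Proposition 3.1 below shows that this invalidates the theorem.

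For other nonconvex ADMMs, the standard guarantee is an $\varepsilon$-stationary point within $O(\varepsilon^{-2})$ iterations [4, 5]. Lin et al. [6] recently obtained this order for two nonsmooth blocks under a subtransversality condition. The faster rates in [6, 7] require the Kurdyka–Łojasiewicz (KL) property, and the $o(1/k)$ gradient rate of Josz [8] requires a definable objective. Smoothness implies neither property, as $e^{-1/q^2}\sin(1/q)$ shows at $q=0$. Even when they hold, the resulting constants are not controlled by bounds on finitely many derivatives.

The known lower bounds leave room for improvement on coercive problems of fixed size. The slow steepest descent examples of Cartis et al. [9] have unbounded iterates, and the examples of Carmon et al. [10] have dimension growing with $1/\varepsilon$. In fixed dimension, methods that search over grids can use fewer than $\varepsilon^{-2}$ queries [11, 12], but those results do not apply to a local iteration such as ADMM.

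We first repair PPLF-PADMM by making the multiplier step constant and changing the parameter conditions. We then bound the *total* number of iterates that are not $\varepsilon$-stationary. Let $F$ be the proximal matrix, and let $s\ge2$ be the Hölder smoothness of $\theta_2$, so that $s=2$ means a Lipschitz gradient. For coercive problems with Lipschitz $\nabla\theta_2$ and definable $\theta_1$ and $\mathcal P$, Theorem 3.1 gives the following bounds.

| Additional assumptions | Number of iterates that are not $\varepsilon$-stationary |
|---|---|
| $s>r$ and $\ker F=\ker A$ | $O(\varepsilon^{-1-(r-1)/(s-1)})$ |
| $s>r$ | $O(\varepsilon^{-1-r/s})$ |
| $\theta_2\in C^\infty$ | $O(\varepsilon^{-1-a})$ for every $a>0$ |
| $\theta_2$ of Gevrey class; $\theta_1,\mathcal P$ semialgebraic | $O(\varepsilon^{-1}\log^c(2/\varepsilon))$ for some $c$ |

The method uses no higher derivatives and does not know $s$. The objective need not be a KL function. The kernel condition can be met for every $A$, and it is automatic when $A$ has full column rank. Theorem 3.2 shows that the first bound is attained and that no exponent below $2$ is possible for $s\le r$. To the best of our knowledge, these bounds are new even for gradient descent. They concern the iteration count of the method: we do not claim optimal oracle complexity or dimension-free constants.

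The upper bounds rest on a covering estimate for nearly critical values. Its proof adapts the Taylor approximation argument in Yomdin's quantitative Sard theorem [13], and it treats the nonsmooth block by a definable curve argument in the spirit of Kurdyka [14] and Bolte et al. [15]. The closest use of Yomdin's theorem that we know is by Tadić and Doucet [16], who bound the asymptotic bias of stochastic gradient methods. Our lower bound is a quantitative variant of Whitney's example [17], built on a Peano curve with gaps.

## 2 Preliminaries

For a symmetric matrix $F\succeq0$, write $\|v\|_F^2:=v^\top Fv$. Let $\iota_{\mathcal P}$ be the indicator function of $\mathcal P$, and put

$$h:=\theta_1+\iota_{\mathcal P},\qquad \Phi(p):=h(p)+\theta_2(b-Ap).$$

The convex subdifferential $\partial h=\partial\theta_1+N_{\mathcal P}$ has closed graph. The letters $C$ and $c$ denote positive constants whose values may change.

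Let $s\ge2$ be real and $d:=\lceil s\rceil-1$. A function $\theta\in C^d(\mathbb R^m)$ is *$s$-smooth on $Y$ with constant $B$* if

$$\|D^d\theta(y)-D^d\theta(y')\|\le B\|y-y'\|^{s-d}\qquad\forall\,y,y'\in Y.$$

A $C^\infty$ function is $s$-smooth on each bounded set for every $s$. We use two standard forms of Taylor's theorem.

**Lemma 2.1** (i) If $\nabla\theta$ is $L$-Lipschitz, then $\theta(y')\le\theta(y)+\langle\nabla\theta(y),y'-y\rangle+\frac L2\|y'-y\|^2$.

(ii) Let $\theta$ be $s$-smooth on a convex set $Y$ with constant $B$, and let $T$ be its Taylor polynomial of degree $d$ at $\bar y\in Y$. Then $\|\nabla\theta(y)-\nabla T(y)\|\le B\|y-\bar y\|^{s-1}$ on $Y$.

The word *definable* refers to one fixed o-minimal structure on the real field [18]. Semialgebraic sets and functions are definable. Examples include polyhedra, the semidefinite cone, and the $\ell_1$ and nuclear norms. A set described by a first-order formula in definable objects is again definable.

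**Proposition 2.1** [18, Section 4], [19, Chapter 11]

(i) The domain of a definable map of one real variable is a union of finitely many points and open intervals such that, on each interval, the map is $C^1$ and the derivative of each coordinate has constant sign ($+$, $-$ or $0$).

(ii) The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

(iii) Suppose that a subset of $\mathbb R$ is described by a first-order formula with at most $n_0$ variables and at most $n_0$ real polynomials of degree at most $d\ge1$. Then it has at most $(d+1)^c$ components, where $c$ depends only on $n_0$.

**Proposition 2.2** (Whitney extension [20, Chapter VI, Theorem 4]) Let $\Omega\subset\mathbb R^r$ be closed, let $f_0$ be $C^\infty$ near $\Omega$, and let $s\ge2$ and $d=\lceil s\rceil-1$. Suppose that, for all $x,y\in\Omega$ and all multi-indices $|\alpha|\le d$,

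$$|\partial^\alpha f_0(x)|\le M,\qquad\Big|\partial^\alpha f_0(x)-\sum_{|\alpha'|\le d-|\alpha|}\frac{\partial^{\alpha+\alpha'}f_0(y)}{\alpha'!}(x-y)^{\alpha'}\Big|\le M\|x-y\|^{s-|\alpha|}.$$

Then there is $f\in C^d(\mathbb R^r)$ whose derivatives of orders $0,\dots,d$ agree with those of $f_0$ on $\Omega$ and are bounded by $CM$, and which is $s$-smooth on $\mathbb R^r$ with constant $CM$. In particular, $\nabla f$ is $CM$-Lipschitz. Here $C$ depends only on $r$ and $s$.

**Definition 2.1** For $p\in\mathcal P$, let

$$R(p,q,\lambda):=\operatorname{dist}\big(0,\partial h(p)+A^\top\lambda\big)+\|\nabla\theta_2(q)+\lambda\|+\|Ap+q-b\|.$$

The triple $(p,q,\lambda)$ is *stationary* for (1) if $R=0$, and *$\varepsilon$-stationary* if $R\le\varepsilon$. Given $F\succeq0$, the point $p$ is *$\varepsilon$-critical* if some $\xi\in\partial h(p)$ satisfies

$$\langle\xi-A^\top\nabla\theta_2(b-Ap),v\rangle\le\varepsilon\|v\|_F\qquad\forall\,v\in\mathbb R^n.$$

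## 3 The Modified Algorithm and Its Theoretical Analysis

Throughout this section, **$\nabla\theta_2$ is $L$-Lipschitz and $\Phi$ is coercive**. The second condition holds whenever $\theta_1$ and $\theta_2$ are coercive, as assumed in [2].

For $\Lambda=(p,q,z,\lambda,\nu)$ and $\gamma,\beta>0$, the PPLF of [2, 3] is

$$\mathcal L_\beta(\Lambda)=\theta_1(p)+\theta_2(q)+\langle\lambda,Ap+q-b-z\rangle+\langle\nu,z\rangle+\frac\gamma2\|z\|^2-\frac\beta2\|\lambda-\nu\|^2. \tag{2}$$

Put $\rho:=\gamma/(1+\gamma\beta)$. The minimum over $z$ is attained at $z=(\lambda-\nu)/\gamma$ and equals

$$\theta_1(p)+\theta_2(q)+\langle\lambda,Ap+q-b\rangle-\frac1{2\rho}\|\lambda-\nu\|^2. \tag{3}$$

The updates below are those of [2], except that the step in (4c) is constant. The numerical constants in the parameter conditions have not been optimized.

---

**Algorithm 1** PPLF-PADMM with a constant multiplier step.

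**Input:** $\gamma,\beta>0$ with $\rho\ge24L$; $\eta\ge4\rho$; $\tau:=\rho/\eta$; a symmetric matrix $F\succeq100\eta A^\top A$.

**Initialize:** $p_0\in\mathcal P$, $q_0$, $\nu_0$, $\lambda_0:=\nu_0+\rho(Ap_0+q_0-b)$ and $z_0:=(\lambda_0-\nu_0)/\gamma$.

**for** $k=0,1,\dots$ **do**

$$p_{k+1}\in\arg\min_{p\in\mathcal P}\Big\{\theta_1(p)+\langle\lambda_k,Ap\rangle+\tfrac12\|p-p_k\|_F^2\Big\}, \tag{4a}$$

$$q_{k+1}=q_k-\big(\nabla\theta_2(q_k)+\lambda_k\big)/\eta, \tag{4b}$$

$$\nu_{k+1}=\nu_k+\tau(\lambda_k-\nu_k), \tag{4c}$$

$$\lambda_{k+1}=\nu_{k+1}+\rho(Ap_{k+1}+q_{k+1}-b), \tag{4d}$$

$$z_{k+1}=(\lambda_{k+1}-\nu_{k+1})/\gamma. \tag{4e}$$

**end for**

---

The choice $F=100\eta\|A\|^2I$ makes (4a) a proximal step for $h$. The choice $F=100\eta A^\top A$ gives a subproblem of classical ADMM type and satisfies $\ker F=\ker A$. Step (4a) is solvable even for singular $F$. Indeed, by Lemma 2.1(i), its objective is at least $\Phi(p)$ plus a strongly convex quadratic in $A(p-p_k)$, so it is coercive.

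We first explain why the method of [2] has to be changed.

**Proposition 3.1** Replace $\tau$ in (4c) by $\tau_k=\delta_k/(1+\|\lambda_k-\nu_k\|^2)$, where $\delta_k>0$ and $\sum_k\delta_k<\infty$, as in [2]. Let $n=m=1$, $A=1$, $\mathcal P=\mathbb R$, $\theta_1(p)=p^2/2$ and $\theta_2(q)=q^2/2$. If $|b+2\nu_0|>\sum_k\delta_k$, then the conclusions of [2, Theorem 3.1] cannot all hold, whatever the other parameters and initial values are.

**Proof** Since $t/(1+t^2)\le1/2$, we have $|\nu_k-\nu_0|\le\frac12\sum_i\delta_i$. If those conclusions held, then $\{(p_k,q_k)\}$ would be bounded and $\lambda_k-\nu_k=\gamma z_k$ would tend to zero. A subsequence of $\{(p_k,q_k,\lambda_k)\}$ would then converge to the unique stationary point $(b/2,b/2,-b/2)$. This gives $|b/2+\nu_0|\le\frac12\sum_i\delta_i$, a contradiction. $\square$

**Remark 3.1** The proof of [2, Lemma 3.3] uses the inequality $\|z_{k+1}\|\le\gamma\|z_{k+1}-z_k\|$, which fails if $z_k$ has a nonzero limit. Unlike [2], Algorithm 1 also imposes a lower bound on $\rho$, and some such bound is needed. For $\mathcal P=\{0\}$ and $\theta_2(q)=-Lq^2/2$, recursion (6) below is linear with determinant $1-\tau+\tau^2+L/\eta$. It is therefore unstable when $\rho\le L$.

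From now on, $\{\Lambda_k\}$ is generated by Algorithm 1. Set

$$\Delta p_k:=p_{k+1}-p_k,\qquad y_k:=b-Ap_k,\qquad g_k:=\nabla\theta_2(q_k),$$

$$u_k:=\lambda_k-\nu_k=\rho(q_k-y_k),\qquad e_k:=\lambda_k+g_k.$$

Define the norm $Q(u,e):=(2\|u\|^2+\|e\|^2+\|e-u\|^2)^{1/2}$ and put $Q_k:=Q(u_k,e_k)$. As is usual for nonconvex ADMM [6, 7], our merit function contains squared residuals:

$$V_k:=\Phi(p_k)+\frac{Q_k^2}{2\rho},\qquad D_k:=\Big(\frac12\|\Delta p_k\|_F^2+\frac{Q_k^2}{64\eta}\Big)^{1/2}.$$

**Lemma 3.1** For every $k\ge0$,

$$V_{k+1}\le V_k-D_k^2. \tag{5}$$

**Proof** Steps (4b)–(4d) give

$$\begin{aligned}u_{k+1}&=u_k-\tau e_k+\rho A\Delta p_k,\\ e_{k+1}&=e_k+\tau(u_k-e_k)+\rho A\Delta p_k+g_{k+1}-g_k.\end{aligned}\tag{6}$$

Expanding the squares and using $\tau\le1/4$ and $Q(u,e)^2\le4(\|u\|^2+\|e\|^2)$, we find

$$\begin{aligned}Q\big(u-\tau e,\,e+\tau(u-e)\big)^2&=Q(u,e)^2-2\tau(\|u\|^2+\|e\|^2)+\tau^2\big(2\|e\|^2+\|u-e\|^2+\|u\|^2\big)\\&\le Q(u,e)^2-\tau(\|u\|^2+\|e\|^2)\\&\le(1-\tau/8)^2Q(u,e)^2.\end{aligned}$$

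Moreover, $Q(v,v)=\sqrt3\|v\|$, $Q(0,v)=\sqrt2\|v\|$, and $\|g_{k+1}-g_k\|\le L\|e_k\|/\eta\le\tau Q_k/24$. The triangle inequality therefore yields

$$Q_{k+1}\le(1-\tau/16)Q_k+\sqrt3\,\rho\|A\Delta p_k\|. \tag{7}$$

By convexity of the square,

$$\frac{Q_{k+1}^2}{2\rho}\le\frac{Q_k^2}{2\rho}-\frac{Q_k^2}{32\eta}+24\eta\|A\Delta p_k\|^2. \tag{8}$$

The optimality condition of (4a) and the Lipschitz property give

$$\xi_{k+1}:=-A^\top\lambda_k-F\Delta p_k\in\partial h(p_{k+1}),\qquad\|\lambda_k+\nabla\theta_2(y_k)\|\le\|e_k\|+\frac L\rho\|u_k\|\le\frac54Q_k. \tag{9}$$

Convexity of $h$, Lemma 2.1(i) and Young's inequality now imply

$$\begin{aligned}\Phi(p_{k+1})-\Phi(p_k)&\le-\|\Delta p_k\|_F^2-\langle\lambda_k+\nabla\theta_2(y_k),A\Delta p_k\rangle+\frac L2\|A\Delta p_k\|^2\\&\le-\|\Delta p_k\|_F^2+\frac{Q_k^2}{64\eta}+26\eta\|A\Delta p_k\|^2.\end{aligned}$$

Adding (8) and using $50\eta\|A\Delta p_k\|^2\le\frac12\|\Delta p_k\|_F^2$ proves (5). $\square$

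Write $R_k:=R(p_k,q_k,\lambda_k)$. We estimate this residual together with the increments considered in [2]:

$$E_k:=R_{k+1}+\|\Delta p_k\|_F+\|q_{k+1}-q_k\|+\|z_{k+1}\|+\|\lambda_{k+1}-\lambda_k\|+\|\nu_{k+1}-\nu_k\|.$$

**Lemma 3.2** There is $C_0\ge1$, depending only on $A,F,\rho,\eta$, such that for every $k\ge0$ the point $p_{k+1}$ is $C_0D_k$-critical and

$$E_k\le C_0D_k,\qquad0\le V_{k+1}-\Phi(p_{k+1})\le C_0D_k^2.$$

**Proof** The quantities $\|\Delta p_k\|_F$, $\|F\Delta p_k\|$, $\|A\Delta p_k\|$ and $Q_k$ are at most $CD_k$. By (7), so is $Q_{k+1}$, which proves the last assertion.

Next, $q_{k+1}-q_k=-e_k/\eta$, $\nu_{k+1}-\nu_k=\tau u_k$, $\|z_{k+1}\|\le\|u_{k+1}\|/\rho$, and

$$\lambda_{k+1}-\lambda_k=\tau(u_k-e_k)+\rho A\Delta p_k.$$

By (9),

$$R_{k+1}\le\|A^\top(\lambda_{k+1}-\lambda_k)-F\Delta p_k\|+\|e_{k+1}\|+\|u_{k+1}\|/\rho.$$

Hence $E_k\le CD_k$. Finally, $\|\lambda_k+\nabla\theta_2(y_{k+1})\|\le\frac54Q_k+L\|A\Delta p_k\|\le CD_k$, and $\|Av\|\le C\|v\|_F$ for all $v$. Thus

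$$\langle\xi_{k+1}-A^\top\nabla\theta_2(y_{k+1}),v\rangle=-\langle\lambda_k+\nabla\theta_2(y_{k+1}),Av\rangle-\langle F\Delta p_k,v\rangle\le CD_k\|v\|_F.\qquad\square$$

The usual $O(\varepsilon^{-2})$ bound allows steps of size $\varepsilon$ to occur at all objective values. By Lemma 3.2, they occur only close to nearly critical values. The next lemma shows that these values form a small set. For a closed ball $K\subset\mathbb R^n$, put

$$Y:=b-AK,\qquad\Sigma(\varepsilon):=\{\Phi(p)\mid p\in K\cap\mathcal P\text{ is }\varepsilon\text{-critical}\}.$$

**Lemma 3.3** Let $\theta_1$ and $\mathcal P$ be definable. Let $d\ge1$ be an integer, $\theta_2\in C^d$, $0<\ell\le1$ and $\varepsilon,\delta>0$. Suppose that, for each $\bar y\in Y$, the Taylor polynomial $T$ of $\theta_2$ of degree $d$ at $\bar y$ satisfies

$$\|\nabla\theta_2(y)-\nabla T(y)\|\le\delta\qquad\text{for all }y\in Y\text{ with }\|y-\bar y\|\le\ell. \tag{10}$$

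Then $\Sigma(\varepsilon)$ is covered by at most $CM_d\ell^{-r}$ intervals of length $C(\varepsilon+\delta\ell)$. If $\ker F=\ker A$, the length can be reduced to $C(\varepsilon+\delta)\ell$.

Here $C$ depends only on $A,F,K$, and $M_d$ depends only on $d,\theta_1,\mathcal P,A,b,F,K$. If $\theta_1$ and $\mathcal P$ are semialgebraic, then $M_d\le(d+1)^c$ with $c$ independent of $d$.

**Proof** The set $Y$ is bounded and lies in an affine space of dimension $r$. It is therefore covered by at most $C\ell^{-r}$ balls of radius $\ell$ centered in $Y$. Fix one center $\bar y$ and its Taylor polynomial $T$, and put

$$\Psi(p):=h(p)+T(b-Ap).$$

Let $Z$ consist of the points $p\in K\cap\mathcal P$ with $\|b-Ap-\bar y\|\le\ell$ for which some $\xi\in\partial h(p)$ satisfies

$$\langle\xi-A^\top\nabla T(b-Ap),v\rangle\le\varepsilon\|v\|_F+\delta\|Av\|\qquad\forall\,v\in\mathbb R^n. \tag{11}$$

If $p\in K$ is $\varepsilon$-critical and $\|b-Ap-\bar y\|\le\ell$, then $p\in Z$ by (10). Integrating (10) along a segment in $Y$ also gives $|\Phi(p)-\Psi(p)|\le\delta\ell$. It thus suffices to cover $W:=\Psi(Z)$ by $M_d$ intervals of the stated length.

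The vectors $\xi$ in (11) are bounded and $\partial h$ has closed graph, so $Z$ is compact. Also, $\Psi$ is continuous on $Z$. For $t\in W$, let $p(t)$ be the lexicographically smallest point of $Z$ with $\Psi(p(t))=t$. This map is definable.

Let $W^\circ$ be the set of interior points of $W$ near which $p(\cdot)$ is $C^1$ and each coordinate of $F^{1/2}p'$ and $Ap'$ has constant sign. By Proposition 2.1(i), $W\setminus W^\circ$ is finite. Both $W^\circ$ and $W\setminus W^\circ$ belong to definable families parametrized by $\bar y,\ell,\varepsilon,\delta$ and the coefficients of $T$. These families do not involve $\theta_2$. By Proposition 2.1(ii), the two sets together have at most $M_d$ components.

In the semialgebraic case, the formulas defining these sets have a number of variables and polynomials independent of $d$, and the degrees are $O(d)$. Proposition 2.1(iii) then gives $M_d\le(d+1)^c$.

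It remains to bound the length of a component $I$ of $W^\circ$. Fix $t\in I$ and take $\xi$ as in (11) at $p(t)$. The function

$$t'\mapsto h(p(t'))-\langle\xi,p(t')\rangle=t'-T(b-Ap(t'))-\langle\xi,p(t')\rangle$$

is differentiable, and it is minimized at $t'=t$ because $\xi\in\partial h(p(t))$. Consequently,

$$1=\langle\xi-A^\top\nabla T(b-Ap(t)),p'(t)\rangle\le\varepsilon\|F^{1/2}p'(t)\|+\delta\|Ap'(t)\|.$$

Every coordinate of $F^{1/2}p$ and $Ap$ is monotone on $I$. Integration gives

$$|I|\le n\varepsilon\operatorname{diam}(F^{1/2}Z)+m\delta\operatorname{diam}(AZ).$$

We have $\operatorname{diam}(AZ)\le2\ell$ and $\operatorname{diam}(F^{1/2}Z)\le C$. If $\ker F=\ker A$, then $\|v\|_F\le C\|Av\|$ for all $v$, and hence $\operatorname{diam}(F^{1/2}Z)\le C\ell$. $\square$

We can now state the main result. Fix a closed ball $K$, centered at the origin, that contains $\{\Phi\le V_0\}$. Let $Y=b-AK$ and

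$$\mathcal N(\varepsilon):=\#\{k\ge0\mid E_k>\varepsilon\},\qquad\kappa(r,s):=\min\Big\{2,\ 1+\frac{r-1}{s-1}\Big\}.$$

At most $\mathcal N(\varepsilon)$ of the iterates with $k\ge1$ fail to be $\varepsilon$-stationary.

**Theorem 3.1** Suppose that $\nabla\theta_2$ is $L$-Lipschitz and $\Phi$ is coercive. Then Algorithm 1 has the following properties.

(i) The sequence $\{\Lambda_k\}$ is bounded, and $\mathcal L_\beta(\Lambda_k)$ converges.

(ii) $\sum_kE_k^2\le C_0^2(V_0-\min\Phi)$. In particular, $E_k\to0$ and $\mathcal N(\varepsilon)\le C\varepsilon^{-2}$.

(iii) Every accumulation point of $\{(p_k,q_k,\lambda_k)\}$ is stationary for (1).

(iv) Suppose in addition that $\theta_1$ and $\mathcal P$ are definable and that $\theta_2$ is $s$-smooth on $Y$ with constant $B$, where $s\ge2$. Then, for $0<\varepsilon\le1$,

$$\mathcal N(\varepsilon)\le C\varepsilon^{-1-r/s}.$$

If also $\ker F=\ker A$, then

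$$\mathcal N(\varepsilon)\le C\varepsilon^{-\kappa(r,s)}.$$

(v) Suppose that $\theta_1$ and $\mathcal P$ are semialgebraic, $\theta_2\in C^\infty$, and there are $B,\vartheta\ge1$ with $\|D^j\theta_2\|\le B^j(j!)^\vartheta$ on $Y$ for all $j\ge1$. Then, for $0<\varepsilon\le1$,

$$\mathcal N(\varepsilon)\le C\varepsilon^{-1}\log^c(2/\varepsilon).$$

For fixed $\theta_1,\mathcal P,A,b$, algorithm parameters and $s$ (or $\vartheta$), the constants depend on $\theta_2$ and the initial point only through upper bounds on $B$, $V_0-\min\Phi$ and the radius of $K$.

**Proof** (i) By (5), $\Phi(p_k)\le V_0$ and $Q_k^2\le2\rho(V_0-\min\Phi)$. Thus $p_k\in K$, and $u_k,e_k$ are bounded. The identities

$$q_k=y_k+u_k/\rho,\qquad\lambda_k=e_k-g_k,\qquad\nu_k=\lambda_k-u_k,\qquad z_k=u_k/\gamma$$

show that $\{\Lambda_k\}$ is bounded. Also, $V_k$ converges and $\sum_kD_k^2\le V_0-\min\Phi$, so $Q_k\to0$. By (3),

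$$\mathcal L_\beta(\Lambda_k)-V_k=\theta_2(q_k)-\theta_2(y_k)+\frac{\langle\lambda_k,u_k\rangle}{\rho}-\frac{\|u_k\|^2+Q_k^2}{2\rho}\longrightarrow0.$$

(ii) Combine the bound on $\sum_kD_k^2$ with Lemma 3.2.

(iii) By (ii), $R_k\to0$. The claim follows because $\nabla\theta_2$ is continuous and $\partial h$ has closed graph.

(iv) For $0<t\le1$, let

$$I(t):=\{k\mid t/2<C_0D_k\le t\}.$$

If $k\in I(t)$, Lemma 3.2 gives $\Phi(p_{k+1})\in\Sigma(t)$ and $0\le V_{k+1}-\Phi(p_{k+1})\le t^2$. If $k<k'$ both belong to $I(t)$, then (5) gives

$$V_{k+1}-V_{k'+1}\ge D_{k'}^2>\frac{t^2}{4C_0^2}.$$

So the values $V_{k+1}$, $k\in I(t)$, are separated and lie close to $\Sigma(t)$. Whenever $\Sigma(t)$ is covered by $M$ intervals of length $w$, it follows that

$$\#I(t)\le CM(1+w/t^2). \tag{12}$$

By Lemma 2.1(ii), condition (10) holds with $d=\lceil s\rceil-1$ and $\delta=B\ell^{s-1}$. With $\ell=t^{1/s}$, Lemma 3.3 gives $M\le Ct^{-r/s}$ and $w\le Ct$. Hence

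$$\#I(t)\le Ct^{-1-r/s}.$$

If $\ker F=\ker A$, take instead $\ell=t^{1/(s-1)}\ge t$. Then $M\le C\ell^{-r}$ and $w\le Ct\ell$, so

$$\#I(t)\le C\ell^{1-r}/t=Ct^{-1-(r-1)/(s-1)}.$$

If $E_k>\varepsilon$, then either $C_0D_k>1$, or $k\in I(2^{-j})$ for some $j\ge0$ with $2^{-j}>\varepsilon$. The first case occurs at most $C_0^2(V_0-\min\Phi)$ times. Summing the geometric series over $j$ and taking (ii) into account proves both bounds.

(v) For $0<t\le1$, choose

$$d=\lceil\log_2(2B/t)\rceil,\qquad\ell=\frac1{2B(d+1)^\vartheta}.$$

Apply Lemma 2.1(ii) with $s=d+1$. Since $(d+1)!\le(d+1)^d$, the left side of (10) is at most

$$B^{d+1}((d+1)!)^\vartheta\ell^d\le B2^{-d}\le t.$$

Lemma 3.3 therefore covers $\Sigma(t)$ by $C(d+1)^{c+\vartheta r}$ intervals of length $Ct$. Apply (12) and sum over dyadic $t$ as before. $\square$

**Corollary 3.1** Under the standing assumptions, let $\theta_1$ and $\mathcal P$ be definable and $\theta_2\in C^\infty$. Then, for every $a>0$,

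$$\mathcal N(\varepsilon)=O(\varepsilon^{-1-a}),\qquad\sum_{k=0}^\infty E_k^{1+a}<\infty,\qquad\min_{1\le i\le k}R_i=O(k^{-1+a}).$$

**Proof** Theorem 3.1(iv) applies for every $s$. It shows that the $k$th largest term of $\{E_i\}$ is $O(k^{-s/(s+r)})$. Choose $s>r/a$. $\square$

We next prove that $\kappa(r,s)$ cannot be lowered. The construction needs a long curve whose distant parts do not come too close to each other. Fix $r\ge1$ and $s\ge2$. For integers $J\ge1$, put

$$\psi(t):=t+t^s,\qquad S_J:=\frac{3^{rJ}}4,\qquad H_J:=\begin{cases}3^J,&s>r,\\ J3^J,&s=r,\\ 3^{rJ/s},&s<r.\end{cases}$$

**Lemma 3.4** For each $J$, there is a $C^\infty$ curve $\zeta:\mathbb R\to\mathbb R^r$ with $\zeta(0)=0$ such that

(i) $1/\sqrt2\le\|\zeta'\|\le1$, and $\|\zeta^{(i)}\|\le C(i)$ for every $i\ge2$;

(ii) $|t-t'|\le C\psi(\|\zeta(t)-\zeta(t')\|)$ for all $t,t'$;

(iii) $\|\zeta(t)\|\le CH_J$ for $|t|\le S_J$.

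All constants are independent of $J$.

**Proof** We construct lattice paths $\Gamma_j$ in boxes $\prod_{l=1}^r[0,w_l]$, each running from the origin to the opposite corner. Let $\Gamma_0$ be a single point. Given $\Gamma_j$, put $i=1+(j\bmod r)$ and $G_j=\lceil3^{j/s}\rceil$. The path $\Gamma_{j+1}$ traverses three copies in order:

1. the path $\Gamma_j$;
2. its image under $x_i\mapsto x_i+w_i+G_j$ and $x_l\mapsto w_l-x_l$ for $l\ne i$;
3. its translate by $2(w_i+G_j)$ in coordinate $i$.

Consecutive copies are joined by a segment of length $G_j$ in direction $i$. The new path again joins opposite corners, and $w_i$ is replaced by $3w_i+2G_j$.

The lengths satisfy $|\Gamma_{j+1}|=3|\Gamma_j|+2G_j$. Since $s\ge2$, there is $C_1\ge1$ such that

$$|\Gamma_j|\ge3^j-1,\qquad|\Gamma_{j+1}|\le C_13^j\qquad\text{for all }j.$$

In particular, $|\Gamma_{rJ}|\ge2S_J$. Every side of the box of $\Gamma_{rJ}$ has length at most

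$$C3^J\sum_{l=0}^{J-1}3^{(r/s-1)l}\le CH_J.$$

We show by induction that a subarc with endpoints $x,x'$ has length at most $C_1\psi(\|x-x'\|_1)$. This is clear for a subarc lying in one joining segment. If a subarc of $\Gamma_{j+1}$ contains one of the two new segments entirely, then $\|x-x'\|_1\ge G_j$, while its length is at most $C_13^j\le C_1G_j^s$.

In the remaining case, the subarc consists of a subarc of one copy, with endpoints $y,y'$, prolonged by straight pieces of total length $t$. These pieces leave the box of that copy perpendicularly through opposite faces. Thus $\|x-x'\|_1=\|y-y'\|_1+t$, and the claim follows from $\psi(v+t)\ge\psi(v)+t$.

Extend $\Gamma_{rJ}$ at both ends by outward rays parallel to the first axis. The last argument shows that the subarc estimate persists. In particular, the extended path does not intersect itself. Let $\zeta_0$ be its arclength parametrization, with parameter $0$ at the midpoint of $\Gamma_{rJ}$. Let $\zeta$ be the convolution of $\zeta_0$ with a fixed smooth probability density supported in $[-1/12,1/12]$. Then $\|\zeta-\zeta_0\|\le1/12$, and every derivative of $\zeta$ of positive order is bounded independently of $J$.

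On an interval of length less than $1$, the derivative $\zeta_0'$ takes either one value or two orthogonal values, all unit vectors. Their convex combinations have norm in $[1/\sqrt2,1]$. This proves (i), and it gives $\|\zeta(t)-\zeta(t')\|\ge|t-t'|/\sqrt2$ when $|t-t'|\le1/2$.

If $|t-t'|>1/2$, then $\|\zeta_0(t)-\zeta_0(t')\|>1/3$. Indeed, this distance is at least $|t-t'|/\sqrt2$ on equal or consecutive unit edges, and at least $1$ on disjoint lattice edges. Hence

$$\|\zeta(t)-\zeta(t')\|\ge\tfrac12\|\zeta_0(t)-\zeta_0(t')\|,$$

and (ii) follows from the subarc estimate. Translating the curve so that $\zeta(0)=0$ gives (iii). $\square$

**Theorem 3.2** Let $r\ge1$ and $s\ge2$. Take $n=m=r$, $A=-I$, $b=0$, $\theta_1=0$ and $\mathcal P=\{p\mid\|p\|\le3\}$. Fix $\rho>0$, $\eta\ge4\rho$ and $F=\sigma I$ with $\sigma\ge100\eta$, and start Algorithm 1 at $\Lambda_0=0$.

There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some function $\theta_2$ has the following properties.

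(i) It is $s$-smooth on $\mathbb R^r$ with constant $1$, it satisfies $|\theta_2|\le1$ and $\|\nabla\theta_2\|\le1$, and its gradient is $(\rho/24)$-Lipschitz.

(ii) $R_k>\varepsilon$ for all $k\le c\,\varepsilon^{-\kappa(r,s)}$ if $s\ne r$, and for all $k\le c\,\varepsilon^{-2}\log^{-r}(1/\varepsilon)$ if $s=r$.

**Proof** We build a gently sloping valley along the curve of Lemma 3.4 and show that the iterates follow it. All constants below are independent of $J$.

*Step 1: the valley.* For a small constant $a\in(0,1/6]$, let $U$ be the open $3a$-neighborhood of $\zeta(\mathbb R)$. Each $x\in U$ has a nearest point on the curve, since $\zeta$ is proper. By Lemma 3.4(ii), any two nearest parameters differ by at most $Ca$. Between them $\|x-\zeta(t)\|\le Ca$, so for small $a$,

$$\frac{\mathrm d^2}{\mathrm dt^2}\,\frac12\|x-\zeta(t)\|^2=\|\zeta'(t)\|^2-\langle x-\zeta(t),\zeta''(t)\rangle\in[1/4,5/4].$$

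The nearest parameter $\pi(x)$ is therefore unique, and hence continuous in $x$. Put $v(x):=x-\zeta(\pi(x))$, which is orthogonal to $\zeta'(\pi(x))$. By the implicit function theorem, $\pi$ is smooth and

$$\nabla\pi=\frac{\zeta'(\pi)}{\|\zeta'(\pi)\|^2-\langle v,\zeta''(\pi)\rangle},\qquad\nabla\big(\tfrac12\|v\|^2\big)=v.$$

Thus $1/2\le\|\nabla\pi\|\le4$. Repeated differentiation bounds each derivative of $\pi$ and $v$ of positive order on $U$. The function $\varphi:=-\pi+\frac12\|v\|^2$ satisfies

$$\tfrac12\le\|\nabla\varphi\|\le5,\qquad\langle v,\nabla\varphi\rangle=\|v\|^2\qquad\text{on }U. \tag{13}$$

*Step 2: scaling and extension.* Let

$$\Omega:=\{x\in U\mid\|v(x)\|\le a,\ |\pi(x)|\le S_J\}.$$

This set is compact. Put $\ell:=1/(C_2H_J)$, with $C_2\ge1$ so large that $\ell\Omega$ lies in the unit ball.

We check the remainder condition of Proposition 2.2 for $\varphi$ and $x,y\in\Omega$. If $\|x-y\|\le a$, the segment between them lies in $U$, and Taylor's theorem applies. If $\|x-y\|>a$, Lemma 3.4(ii) gives

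$$|\varphi(x)-\varphi(y)|\le C\psi(3\|x-y\|)+a^2/2\le C\|x-y\|^s.$$

Every other term in the remainder of order $\alpha$ contains a bounded derivative of positive order, and is therefore at most $C\|x-y\|^{s-|\alpha|}$.

The remainder condition is unchanged on passing to $f_0(x):=\ell^s\varphi(x/\ell)$ on $\ell\Omega$. The derivatives of $f_0$ of orders $1,\dots,\lceil s\rceil-1$ are bounded. So is $f_0$ itself, because $|\varphi(x)|\le C(1+\|x\|^s)$ on $\Omega$.

Let $f$ be the extension given by Proposition 2.2, and set $\theta_2:=\mu f$. Assertion (i) holds for every sufficiently small constant $\mu>0$, and

$$\nabla\theta_2(q)=\omega\nabla\varphi(q/\ell)\quad\text{for }q\in\ell\Omega,\qquad\omega:=\mu\ell^{s-1}. \tag{14}$$

*Step 3: the trajectory.* The constants in this step are also independent of $\mu$. Consider first the iteration without the constraint $p\in\mathcal P$. Then $p_{k+1}=p_k+\lambda_k/\sigma$ and $u_k=\rho(q_k-p_k)$. With $\tau':=\tau+\rho/\sigma\in(0,1)$, we obtain

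$$\begin{pmatrix}u_{k+1}\\ \lambda_{k+1}\end{pmatrix}=\begin{pmatrix}1&-\tau'\\ \tau&1-\tau'\end{pmatrix}\begin{pmatrix}u_k\\ \lambda_k\end{pmatrix}-\tau\begin{pmatrix}g_k\\ g_k\end{pmatrix}.$$

The characteristic polynomial $\chi$ of this matrix satisfies

$$\chi(0)=1-\tau'(1-\tau)\in(0,1),\qquad\chi(1)=\tau\tau'>0,\qquad\chi(-1)>0.$$

Both eigenvalues thus lie in the open unit disk. Since $u_0=\lambda_0=0$, it follows that

$$\|q_k-p_k\|\le C\max_{i<k}\|g_i\|\qquad(k\ge1). \tag{15}$$

Define

$$x_k:=\frac{\sigma p_k+\eta q_k}{(\sigma+\eta)\ell},\qquad\varsigma:=\frac{\omega}{(\sigma+\eta)\ell}\le\frac{\mu}{\sigma+\eta},\qquad k_*:=\frac{S_J-1}{20\varsigma}.$$

The multiplier cancels from this average, so $x_{k+1}=x_k-\varsigma g_k/\omega$. We claim that, if $\mu$ is small enough, then for all $0\le k\le k_*$,

$$x_k\in U,\qquad\|v(x_k)\|\le a/2,\qquad|\pi(x_k)|\le20\varsigma k,\qquad q_k/\ell\in\Omega. \tag{16}$$

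This holds at $k=0$. Suppose that it holds up to $k$ and that $k+1\le k_*$. By (13)–(15), $\|x_i-q_i/\ell\|\le C\varsigma$ for $i\le k+1$, and

$$x_{k+1}=x_k-\varsigma\nabla\varphi(q_k/\ell),\qquad\|x_{k+1}-x_k\|\le5\varsigma.$$

For small $\mu$, the points $q_k/\ell$, $x_{k+1}$ and $q_{k+1}/\ell$ lie in the ball of radius $a$ around $x_k$, which is contained in $U$. Hence $|\pi(x_{k+1})|\le20\varsigma(k+1)\le S_J-1$. Taylor's theorem and (13) give

$$\|v(x_{k+1})\|^2\le(1-2\varsigma)\|v(x_k)\|^2+C\varsigma^2\le a^2/4,$$

where the last inequality holds once $\varsigma\le\min\{1/2,\,a^2/(2C)\}$. Finally, $q_{k+1}/\ell$ is within $C\varsigma$ of $x_{k+1}$, so it belongs to $\Omega$ for small $\mu$. This proves (16).

For $k\le k_*$, we now have $\|q_k\|\le1$ and $\|p_k\|\le1+C\omega\le2$, again for small $\mu$. The constraint is thus inactive, and these are the iterates of Algorithm 1. Moreover,

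$$R_k\ge\|\lambda_k\|+\|g_k+\lambda_k\|\ge\|g_k\|\ge\omega/2.$$

*Step 4: the count.* Fix such a $\mu$, and let $J$ be the largest integer for which $\omega>2\varepsilon$. The ratios $H_{J+1}/H_J$ are bounded, so $\ell\asymp\varepsilon^{1/(s-1)}$. For small $\varepsilon$, we have $k_*\asymp S_J\ell^{2-s}$ and

$$S_J\asymp\begin{cases}\ell^{-r},&s>r,\\ \ell^{-r}\log^{-r}(1/\ell),&s=r,\\ \ell^{-s},&s<r.\end{cases}$$

Substitution proves (ii). $\square$

**Remark 3.2** In Theorem 3.2, the quantities $B$, $V_0-\min\Phi$ and the radius of $K=\mathcal P$ are bounded independently of $\varepsilon$. One constant in Theorem 3.1(iv) therefore serves all these instances, and $\kappa(r,s)$ is the exact worst-case exponent under the condition $\ker F=\ker A$.

The lower bound also holds for $A=[-I\ \ 0]$ and $F=\sigma I$, since the added coordinates stay at zero. For general $F$ and $s>r$, the worst-case exponent thus lies between $1+(r-1)/(s-1)$ and $1+r/s$. These numbers differ by at most $1/s$, and we do not close this gap.

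**Remark 3.3** The counting argument uses only Lemmas 3.1–3.3. For the proximal gradient method on $\Phi$ with a fixed step $\alpha\le1/(L\|A\|^2)$, inequality (5) and the criticality assertion of Lemma 3.2 hold with $F=I$, $V_k=\Phi(p_k)$ and $D_k=\|\Delta p_k\|/\sqrt{2\alpha}$. The bounds in Theorem 3.1(iv)–(v) therefore also count the iterates of that method that are not $\varepsilon$-critical. The proof of Theorem 3.2 covers gradient descent with a fixed step by taking $x_k=q_k/\ell$.

## 4 Conclusion

With a constant multiplier step and suitable parameters, PPLF-PADMM has bounded iterates and stationary accumulation points on coercive instances of (1) with Lipschitz $\nabla\theta_2$. When the convex block is definable, its iteration count is governed by the smoothness $s$ of $\theta_2$ and the rank $r$ of $A$. For $\ker F=\ker A$, the worst-case exponent is exactly $\min\{2,\,1+(r-1)/(s-1)\}$. For $C^\infty$ functions $\theta_2$, every exponent above $1$ is valid for every admissible $F$, without a KL assumption on the objective. The exact exponent for $\ker F\ne\ker A$ and the dependence of the constants on the dimensions remain open.
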